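# Global Koopman Operator Learning: No Spurious Minima, Convergence Rates and the Hardness of Distributed Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning a Koopman dictionary together with its linear model is a nonconvex problem, and general guarantees have stopped at critical points. We prove that the population loss has no spurious local minima once the dictionary is complex valued and whitened. This holds for every dictionary size, for every injective system with a bounded Koopman operator, and for every measure-preserving system. It can fail outside these two classes, and it fails for real dictionaries. An alternating algorithm with a saddle-escape step drives the loss to zero from every initialization, at rates that involve neither the state dimension nor a spectral gap. For injective measure-preserving systems the rate is $O(1/T)$. For an arbitrary complex matrix, the algorithm without the escape step converges to an exact invariant subspace from almost every initialization. We also bound the loss at local minima of finite networks. In contrast, the distributed problem, in which each node lifts only its own state, is NP-hard.

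## I. Introduction

The Koopman operator represents a nonlinear system by a linear map on observables. A useful finite model needs a dictionary of observables whose span is nearly invariant under this map. Extended dynamic mode decomposition (E-DMD) [1] fixes the dictionary in advance. Neural methods [2]–[4] train the dictionary together with the linear model. Recent work trains on spectral residuals [5], penalizes ill-conditioning to keep the dictionary from collapsing [6], or replaces the joint loss by a power iteration [7].

Much less is known about where the joint training ends. Liu, Ding, Chen and Yeung [8] analyzed alternating gradient steps and obtained an $O(1/T)$ rate for the smallest squared gradient. Because the loss is nonconvex, they considered convergence to a global minimum out of reach. The convergence discussion in [5] assumes strong convexity. The results of [9] on the limits of a related stop-gradient method assume a symmetric transition matrix. In matrix computations, the same loss has been used in locally convergent Newton methods for invariant subspaces [10], [11]. The closest global result we know is due to Shen [12]. It shows that for a complex matrix and a *single* vector, every critical point with positive residual is a strict saddle. A related theorem on the least singular value appears in [13]. Koopman learning, however, uses many observables at once, and its operator is infinite dimensional and often far from normal.

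Our main contribution is a global theory in this setting. For injective systems and for measure-preserving systems, every local minimum of the whitened complex loss spans an exactly invariant subspace. The result is quantitative, and it gives convergence rates for the loss itself. For injective systems, the proof turns the second-order optimality condition into a bound on a resolvent and then applies the maximum principle. The exponent obtained in this way is optimal. For measure-preserving systems, we construct escape directions from two time shifts of the current dictionary. This construction also yields a bound for networks of any width and depth.

Our second contribution concerns the distributed formulation of [8], where each node builds observables from its own state. There it is argued that distributed and centralized training have the same convergence properties with respect to critical points. We show that the two problems separate with respect to global minima. The distributed problem is NP-hard on a family of systems for which centralized training is efficient.

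Section II sets up the learning problem. Section III gives the algorithm and the global results. Section IV treats distributed learning. Section V gives examples showing that the exponent is sharp and the hypotheses are needed, and Section VI concludes.

## II. Koopman Operator Learning Problem

Consider the system $x_{n+1}=f(x_n)$, where $f$ is a Borel self-map of a Borel set $\mathcal X\subset\mathbb R^d$. Training states are drawn from a probability measure $\mu$. The Koopman operator $Ug=g\circ f$ acts on $\mathcal H=L^2(\mu;\mathbb C)$. We assume throughout that $U$ is bounded, and we set $\rho=\|U\|$.

For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm, with $\langle X,Y\rangle=\operatorname{tr}(X^*Y)$. The letter $c$ denotes a positive absolute constant that may change from line to line.

A dictionary is a row $\psi=(\psi_1,\dots,\psi_m)$ of observables, which we regard as an operator $\Psi:\mathbb C^m\to\mathcal H$. The learning problem is

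$$
\min_{\Psi,\mathcal K}\ \int\|\psi(f(x))-\psi(x)\mathcal K\|_2^2\,d\mu(x)=\|U\Psi-\Psi\mathcal K\|_F^2
\quad\text{subject to}\quad\Psi^*\Psi=I. \tag{1}
$$

This is the population version of the loss in [8], with two changes. First, the dictionary is whitened. Some normalization is needed, since otherwise $\psi=0$ is optimal. Second, the dictionary is complex. This amounts to using $2m$ real outputs and a structured real matrix.

Let $V$ be the range of $\Psi$ and let $P=\Psi\Psi^*$. The blocks of $U$ relative to $V\oplus V^\perp$ are

$$
K=\Psi^*U\Psi,\quad B=\Psi^*U|_{V^\perp},\quad C=(I-P)U\Psi,\quad D=(I-P)U|_{V^\perp}.
$$

For fixed $\Psi$, one gradient step of size $1/2$ takes any $\mathcal K$ to the minimizer $K$, which is the E-DMD matrix. The remaining loss, and the loss per observable, are

$$
F=F(\Psi)=\|C\|_F^2,\qquad \bar F=F/m .
$$

The loss depends only on $V$, and it vanishes exactly when $V$ is invariant. It also controls multi-step prediction, since telescoping gives $\|U^n\Psi-\Psi K^n\|_F\le n\rho^{n-1}\sqrt F$.

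A *direction* is a linear map $X:\mathbb C^m\to V^\perp$. Moving along $X$ and whitening again gives

$$\Psi_X=(\Psi+X)(I+X^*X)^{-1/2}.$$

These dictionaries parametrize all subspaces near $V$. Define

$$G=D^*C-CK^*, \tag{2}$$

$$L(X)=\|DX-XK\|_F^2-\|C^*X\|_F^2-\|XC^*\|_F^2. \tag{3}$$

Lemma 1 shows that $2G$ is the gradient of $F$, and that $L(X)$ is the average of the second-order terms along $X$ and $iX$. We call $\Psi$ **$\epsilon$-stationary** if

$$\|G\|_F\le\epsilon\quad\text{and}\quad L(X)\ge-\epsilon\|X\|_F^2\ \text{ for all directions }X. \tag{4}$$

Every critical point with positive semidefinite Hessian is $0$-stationary. In particular, so is every local minimum.

## III. Alternating Optimization Algorithm

Algorithm 1 alternates between the linear model and the dictionary, as in [8]. The direction $2G$ is the gradient of (1) in $\Psi$ at the fixed matrix $\mathcal K=K$, projected onto $V^\perp$. We add a negative curvature step, a standard device in nonconvex optimization [14].

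> **Algorithm 1: Alternating Koopman Learning With Escape**
>
> Start from any whitened $\Psi^0$ and set $\eta=1/(36\rho^2)$. For $t=0,1,\dots$, with $\Psi=\Psi^t$:
>
> 1. Update the model: $K=\Psi^*U\Psi$ and $C=U\Psi-\Psi K$.
> 2. Compute $G$ from (2), and the escape direction $Z$ specified below.
> 3. Among $X=-\eta G$ and $X=\zeta Z$ with $\zeta\in\mathbb C$, $|\zeta|\le1$, choose one that minimizes $F(\Psi_X)$.
> 4. Update the dictionary: $\Psi^{t+1}=\Psi_X$.

Either of the following assumptions will suffice.

**Assumption 1.** The map $f$ is injective.

**Assumption 2.** The map $f$ preserves $\mu$.

Assumption 1 covers sampled differential equations, including dissipative ones with transient data. For example, $f$ may be the flow map of a $C^1$ vector field on a compact forward-invariant region, with $\mu$ uniform on that region. Assumption 2 covers data from a stationary trajectory, and it makes $U$ an isometry. When both hold, $U$ is unitary (see the proof of Lemma 2).

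Under Assumption 1, the escape direction is any approximate direction of least curvature:

$$\|Z\|_F\le1,\qquad L(Z)\le\tfrac12\inf_{\|X\|_F\le1}L(X). \tag{5}$$

Under Assumption 2 it is explicit. Let $\sigma$ be the least singular value of $K$, and choose unit vectors $v,w$ with $Kw=\sigma v$ and $K^*v=\sigma w$. Set

$$
Z=\begin{cases}C,&\sigma\ge1/20,\\[2pt] uv^*+\tfrac12(Du)(Kv)^*\ \text{ with }u=Cw/\|Cw\|,&\sigma<1/20.\end{cases} \tag{6}
$$

The direction (6) is built from $\psi$, $\psi\circ f$ and $\psi\circ f\circ f$ alone.

We begin with the smoothness of the loss.

**Lemma 1.** *For any bounded operator $U$,*

$$F(\Psi_X)=F+2\operatorname{Re}\langle G,X\rangle+Q(X)+O(\|X\|_F^3),$$

*where $Q(X)=L(X)-2\operatorname{Re}\langle C,XBX\rangle$. If $\|X\|\le1/2$, then*

$$\min_{\omega\in\{\pm1,\pm i\}}F(\Psi_{\omega X})\le F+L(X)+52\rho^2\|X^*X\|_F^2. \tag{7}$$

*If $0<\eta\le1/(36\rho^2)$, then*

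$$F(\Psi_{-\eta G})\le F-\eta\|G\|_F^2. \tag{8}$$

*Proof.* The map $(I-\Psi X^*)(I+XX^*)^{-1/2}$ is an isometry from $V^\perp$ onto the orthogonal complement of the range of $\Psi_X$. Hence

$$F(\Psi_X)=\big\|(I+XX^*)^{-1/2}(C+DX-XK-XBX)(I+X^*X)^{-1/2}\big\|_F^2 .$$

Expanding to second order gives the first claim.

To bound the remainders, write $F(\Psi_X)=\operatorname{tr}(U^*UP_X)-\operatorname{tr}(U^*P_XUP_X)$, where

$$P_X=(\Psi+X)\sum_{j\ge0}(-X^*X)^j(\Psi+X)^*.$$

Each homogeneous part of $P_X$ consists of at most two products. So the part $F_k$ of $F(\Psi_X)$ of degree $k$ in $(X,X^*)$ is a sum of at most $4k+6$ traces. By Hölder's inequality, each trace has modulus at most $\rho^2\sum_j s_j^k$, where the $s_j\le1/2$ are the singular values of $X$. Therefore, for $p\ge1$,

$$\sum_{k\ge p}|F_k|\le\rho^2\sum_js_j^p\sum_{k\ge p}(4k+6)2^{p-k}=(8p+20)\rho^2\sum_js_j^p .$$

Averaging over the four phases $\omega$ removes $F_1$ and $F_3$, and it turns $Q$ into $L$. Thus $p=4$ gives (7). Since $\|G\|\le2\rho^2$, we may take $X=-\eta G$. Then $p=2$ bounds the change in loss by $(-2\eta+36\rho^2\eta^2)\|G\|_F^2$, which gives (8). ∎

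The next lemma is automatic for matrices. In infinite dimensions it uses the dynamics. Its content is an index condition familiar from the theory of quasitriangular operators [15].

**Lemma 2.** *Under Assumption 1, if $z\in\mathbb C$ and $D-z$ is bounded below, then $D-z$ is invertible.*

*Proof.* An injective Borel map is a Borel isomorphism onto a Borel set [16, Cor. 15.2]. So $g\circ f$ runs through all Borel functions bounded by $1$ as $g$ does. In particular, $U$ has dense range.

Suppose that $U^*h=\bar zh$ with $h\ne0$. Then $\int\bar h\,(g\circ f)\,d\mu=z\int\bar hg\,d\mu$. Taking the supremum of the moduli over $|g|\le1$ gives $\|h\|_{L^1}=|z|\,\|h\|_{L^1}$. This norm is finite because $\mu$ is finite, so $|z|=1$. Thus $U-z$ has dense range whenever $|z|\ne1$.

An operator with closed range and finite-dimensional kernel has an index, namely the dimension of its kernel minus the codimension of its range, possibly $-\infty$. Finite-rank perturbations and sufficiently small perturbations preserve both this class and the index [17, Thms. IV.5.17 and IV.5.26].

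Now let $D-z$ be bounded below. The operator $U-z$ is a finite-rank perturbation of $I\oplus(D-z)$. For $z'$ close to $z$ with $|z'|\ne1$, we obtain

$$-\operatorname{codim}\operatorname{ran}(D-z)=\operatorname{ind}(U-z)=\operatorname{ind}(U-z')\ge0 .$$

Hence $D-z$ is onto. ∎

The following estimate is the key step for injective systems. It says that stationarity nearly cancels the poles of $(K-z)^{-1}C^*$.

**Lemma 3.** *Under Assumption 1, let $\Psi$ be $\epsilon$-stationary with $\epsilon>0$. Then*

$$\|(K-z)^{-1}C^*\|\le4\qquad\text{whenever}\quad\sigma_{\min}(K-z)\ge\sqrt\epsilon .$$

*Proof.* We may assume $V^\perp\ne0$. Let $\alpha=\sigma_{\min}(K-z)$ and $\beta=\inf_{\|u\|=1}\|(D-z)u\|$. For unit vectors $u\in V^\perp$ and $v\in\mathbb C^m$, take $X=uv^*$ in (4). Since $DX-XK=(D-z)X-X(K-z)$, we get

$$\max\{\|C^*u\|,\|Cv\|\}\le\|(D-z)u\|+\|(K-z)^*v\|+\sqrt\epsilon. \tag{9}$$

Suppose first that $\beta\le\alpha$. Taking the infimum over $u$ in (9) gives

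$$\|Cv\|\le\|(K-z)^*v\|+2\alpha\le3\|(K-z)^*v\|.$$

This says that $\|(K-z)^{-1}C^*\|\le3$.

Suppose next that $\beta>\alpha$. Then $D-z$ is invertible by Lemma 2. Minimizing over $v$ in (9) gives $\|C^*u\|\le3\|(D-z)u\|$, so $\|C^*(D-z)^{-1}\|\le3$. By (2), $G^*=C^*(D-z)-(K-z)C^*$. Therefore

$$(K-z)^{-1}C^*=C^*(D-z)^{-1}+(K-z)^{-1}G^*(D-z)^{-1}.$$

The right side has norm at most $3+\epsilon/(\alpha\beta)\le4$. ∎

For measure-preserving systems we evaluate $L$ on the direction (6). Set

$$M=C^*C,\qquad\Phi=\operatorname{tr}M^2\ge m\bar F^2,\qquad s=-2\operatorname{Re}\langle G,CK^*\rangle .$$

**Lemma 4.** *Under Assumption 2, we have $\bar F\le1$, and the following hold.*

*(a) $\|G\|_F^2\le s\le2\|G\|_F\sqrt F$. If $U$ is unitary, then $s=\|G\|_F^2$.*

*(b) If $\sigma\ge1/20$, then $L(C)\le2s-\Phi/800$.*

*(c) If $\sigma<1/20$, then the direction (6) satisfies $\|Z\|_F\le3/2$ and $L(Z)\le-1/5$.*

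*Proof.* From $U^*U=I$ we get $K^*K=I-M$, and hence $\bar F\le1$. From $UU^*\preceq I$ we get $CC^*+DD^*\preceq I$, with equality if $U$ is unitary. All four blocks are contractions.

(a) Let $\Theta=C^*(I-CC^*-DD^*)C\succeq0$ and $\theta=\operatorname{tr}\Theta$. Then

$$C^*DD^*C=M-M^2-\Theta,\qquad\|D^*C\|_F^2=F-\Phi-\theta,\qquad\|CK^*\|_F^2=F-\Phi .$$

Taking squared norms in $D^*C=CK^*+G$ gives $s=\|G\|_F^2+\theta$. In the unitary case $\theta=0$. The upper bound on $s$ is the Cauchy–Schwarz inequality.

(b) Let $N=I-KK^*$. We have $\|DC\|_F^2\le F$ and $\|CK\|_F^2=F-\operatorname{tr}(MN)$. Also

$$\operatorname{Re}\langle DC,CK\rangle=\operatorname{Re}\langle CK^*,D^*C\rangle=F-\Phi-s/2 .$$

Substituting in (3) gives $L(C)\le s-\operatorname{tr}(MN)$. Since $N\succeq N-N^2=KMK^*$,

$$\operatorname{tr}(MN)\ge\|CK^*C^*\|_F^2\ge\tfrac12\|D^*CC^*\|_F^2-\|G\|_F^2 .$$

Since $\sigma^2I\preceq I-M\preceq I$,

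$$\|D^*CC^*\|_F^2=\operatorname{tr}\big(M(M-M^2-\Theta)\big)\ge\sigma^2\Phi-\theta .$$

Thus $\operatorname{tr}(MN)\ge\sigma^2\Phi/2-s$, and (b) follows.

(c) We have $Mw=(1-\sigma^2)w$, so $CC^*u=(1-\sigma^2)u$. It follows that $\|D^*u\|\le\sigma$ and $|u^*Du|\le\sigma$. Clearly $\|Z\|_F\le3/2$. Direct multiplication gives

$$DZ-ZK=\tfrac12D\big[u(v+Mv)^*+(Du)(Kv)^*\big]-\sigma uw^*.$$

Put $b=v^*Mv\in[0,1]$. Then $\|v+Mv\|^2\le1+3b$ and $\|Kv\|^2=1-b$. So the bracket has squared Frobenius norm at most $(1+\sigma)(2+2b)$, and

$$\|DZ-ZK\|_F^2\le\Big(\sqrt{(1+\sigma)(1+b)/2}+\sigma\Big)^2\le\frac{1+b}2+3.1\sigma .$$

On the other hand, $\|Z^*u-v\|\le\sigma/2$. Hence

$$\|C^*Z\|_F^2\ge(1-\sigma^2)\|Z^*u\|^2\ge1-1.1\sigma,\qquad\|ZC^*\|_F^2\ge\|CZ^*u\|^2\ge b-\sigma .$$

Therefore $L(Z)\le-1/2+5.2\sigma\le-1/5$. ∎

We can now state the main result.

**Theorem 1.** *Under Assumption 1 or Assumption 2, every local minimum of $F$ has zero loss, and every critical point with positive loss has a direction of negative curvature. More precisely, let $\Psi$ be $\epsilon$-stationary.*

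*(1) Under Assumption 1,*

$$\bar F\le\|C\|^2\le144\,\rho^2\,(\epsilon/\rho^2)^{1/m}. \tag{10}$$

*If $K$ has an eigenvector matrix with condition number $\kappa$, then also $\|C\|\le4m\kappa\sqrt\epsilon$.*

*(2) Under Assumption 2, $\bar F\le c\,\epsilon^{2/3}$. Under both assumptions, $\bar F\le c\,\epsilon$.*

*Proof.* It suffices to prove the bounds for $\epsilon>0$. Letting $\epsilon\downarrow0$ then gives the first assertion.

**(1) Injective systems.** Since $\|C\|\le\rho$, for (10) we may assume $\epsilon\le\rho^2$. Let $\chi(z)=\det(z-K)$ and $\ell=\sqrt\epsilon\,(3\rho)^{m-1}$. If $\sigma_{\min}(K-z)<\sqrt\epsilon$, then $|z|<2\rho$, and so $|\chi(z)|<\ell$. Lemma 3 therefore applies throughout the set $\Omega=\{z:|\chi(z)|\ge\ell\}$.

For unit vectors $u$ and $v$, consider

$$h(z)=\chi(z)\,\big(v^*(z-K)^{-1}C^*u\big)^m .$$

This function is holomorphic near $\Omega$ and at infinity, where its value is $(v^*C^*u)^m$. On the boundary of $\Omega$ we have $|h|\le4^m\ell$. The maximum principle gives $|v^*C^*u|\le4\ell^{1/m}$, which implies (10).

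If $K$ is diagonalizable, then $\sigma_{\min}(K-z)\ge\operatorname{dist}(z,\operatorname{spec}K)/\kappa$. Let $\Gamma$ be the boundary of the union of the discs of radius $\kappa\sqrt\epsilon$ about the eigenvalues. Its length is at most $2\pi m\kappa\sqrt\epsilon$. The second bound follows by applying Lemma 3 in

$$C^*=\frac1{2\pi i}\oint_\Gamma(z-K)^{-1}C^*\,dz .$$

**(2) Measure-preserving systems.** If $\sigma<1/20$, Lemma 4(c) forces $\epsilon\ge4/45$, and both bounds follow from $\bar F\le1$. Otherwise, Lemma 4(b) and (4) give

$$m\bar F^2\le\Phi\le800(2s+\epsilon F).$$

In general $s\le2\epsilon\sqrt F$, so $\bar F^2\le4000\,\epsilon\sqrt{\bar F}$. In the unitary case $s\le\epsilon^2$, so $\bar F^2\le800(2\epsilon^2+\epsilon\bar F)$. These inequalities give the two bounds. ∎

These estimates yield convergence to the global optimal value. No finite-dimensional invariant subspace is assumed to exist, so continuous spectrum is allowed.

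**Theorem 2.** *From every initialization, Algorithm 1 has the following rates.*

*(1) Under Assumption 1, with the direction (5),*

$$\bar F(\Psi^T)\le c\rho^2\,T^{-1/(2m-1)}\qquad\text{for all }T\ge1 .$$

*(2) Under Assumption 2, with the direction (6), $\bar F(\Psi^T)\le c/\sqrt T$ for all $T\ge cm$. If Assumption 1 also holds, then*

$$\bar F(\Psi^T)\le c/T\qquad\text{for all }T\ge cm .$$

*Proof.* By (8), the loss never increases. We use the following elementary fact. If $r,b>0$ and $0\le a_{t+1}\le a_t-b\,a_t^{1+r}$ for all $t$, then

$$a_T\le(rbT)^{-1/r}. \tag{11}$$

Indeed, while the terms are positive, convexity gives $a_{t+1}^{-r}\ge a_t^{-r}+rb$.

**(1) Injective systems.** Let $\lambda=-\inf_{\|X\|_F\le1}L(X)$, which lies in $[0,2\rho^2]$. Apply (7) to $X=\tau Z$ with $\tau^2=\lambda/(208\rho^2)$. This shows that the escape step lowers $F$ by at least $\lambda^2/(832\rho^2)$.

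The iterate is $\epsilon$-stationary with $\epsilon=\max\{\|G\|_F,\lambda\}$. Together with (8), the iteration therefore lowers $F$ by at least $\epsilon^2/(832\rho^2)$. By (10), the numbers $a_t=\bar F(\Psi^t)/(144\rho^2)$ satisfy

$$a_{t+1}\le a_t-\frac{a_t^{2m}}{832\cdot144\,m}.$$

Now apply (11) with $r=2m-1$.

**(2) Measure-preserving systems.** Suppose $\sigma<1/20$. Take $X=\tau Z$ in (7), with $\tau$ a small absolute constant. By Lemma 4(c), $F$ drops by an absolute constant. Since $F\le m$, there are at most $cm$ such iterations.

Suppose $\sigma\ge1/20$. If $s\le\Phi/3200$, then $L(C)\le-\Phi/1600$ by Lemma 4(b). Taking $X=\tau C$ in (7) lowers $F$ by at least $(\tau^2/1600-52\tau^4)\Phi$. This is at least $\Phi/c$ for a small absolute $\tau$. If instead $s>\Phi/3200$, we use (8). By Lemma 4(a), $\|G\|_F^2\ge s^2/(4F)$ in general, and $\|G\|_F^2=s$ in the unitary case.

Since $\Phi\ge m\bar F^2$, each iteration with $\sigma\ge1/20$ lowers $\bar F$ by at least $\bar F^3/c$. In the unitary case it lowers $\bar F$ by at least $\bar F^2/c$. For $T\ge cm$, at least half of the first $T$ iterations are of this kind. Apply (11) along them, with $r=2$ or $r=1$. ∎

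In finite dimensions the escape step can be dropped. The next theorem applies, for example, to a Koopman operator restricted to a finite-dimensional invariant feature space. It allows non-normal matrices, repeated eigenvalues and Jordan blocks.

**Theorem 3.** *Let $U$ be any complex $n\times n$ matrix and let $1\le m<n$. For every sufficiently small $\eta>0$ and almost every initial subspace, the subspaces generated by the plain iteration $\Psi\mapsto\Psi_{-\eta G}$ converge to an $m$-dimensional invariant subspace of $U$.*

*Proof.* Theorem 1(1) used Assumption 1 only through Lemma 2, whose conclusion holds for every matrix. Thus every critical point with $F>0$ has a direction with $Q<0$.

The iteration defines a smooth map $g_\eta$ of the compact Grassmann manifold of $m$-dimensional subspaces, on which $F$ is real analytic. As $\eta\to0$, this map tends to the identity in $C^1$. So for small $\eta$ its derivative is everywhere invertible, and (8) holds.

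Every orbit converges to a critical point, by the standard argument of [18], which we recall. Let $\Delta_t=F(\Psi^t)-\lim_kF(\Psi^k)$. If some $\Delta_t=0$, then $G_t=0$ and the orbit stops. Otherwise, the Łojasiewicz inequality and compactness give $a\in(0,1)$ and $b>0$ such that $\|G_t\|_F\ge b\Delta_t^a$ for large $t$. By concavity and (8),

$$\Delta_t^{1-a}-\Delta_{t+1}^{1-a}\ge(1-a)b\eta\|G_t\|_F .$$

Hence $\sum_t\|G_t\|_F<\infty$. Step $t$ has length at most $\eta\|G_t\|_F$, so the orbit converges to a point where $G=0$.

At a critical point, the derivative of $g_\eta$ is $I-\eta H$, where $H$ is the real symmetric operator representing $Q$. If $F>0$ there, this derivative has an eigenvalue larger than one. For a $C^1$ self-map of a manifold with everywhere invertible derivative, the initial points whose orbits converge to such fixed points form a null set [19, Thm. 2]. ∎

We next consider finite networks, whose feature spaces need not be invariant. Take any network with a trainable complex linear output layer, followed by whitening. Let $\mathcal S\subset\mathcal H$ be the span of the units in its last hidden layer, and let $\Pi$ be the orthogonal projection onto $\mathcal S$.

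Call $\Psi$ **$\epsilon$-stationary in $\mathcal S$** if $V\subset\mathcal S$, $\|\Pi G\|_F\le\epsilon$, and the inequality for $L$ in (4) holds for directions with range in $\mathcal S$. The output layer realizes all these directions. So every local minimum in the network's parameters is $0$-stationary in $\mathcal S$.

**Theorem 4.** *(1) Under Assumption 2, if $\Psi$ is $\epsilon$-stationary in $\mathcal S$, then*

$$\bar F\le c\,(\delta+\epsilon^{2/3}),\qquad\text{where}\quad\delta=\max_{k=1,2}\|(I-\Pi)U^k\Psi\| .$$

*(2) Under Assumption 1 or Assumption 2, let $\Psi_n$ be $\epsilon_n$-stationary in $\mathcal S_n$, where $\epsilon_n\to0$ and $\Pi_n\to I$ strongly. If $\{\Psi_n\}$ is relatively compact in the Frobenius norm, then $F(\Psi_n)\to0$.*

By part (1), training can stall at a large loss only if the hidden layer cannot represent the next two values of the network's own outputs. The compactness in part (2) holds, for example, when $\mathcal X$ is compact and the dictionaries share a Lipschitz bound.

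*Proof.* (1) Since $V\subset\mathcal S$, the projection $\Pi$ maps directions to directions. We have $C=U\Psi-\Psi K$ and $DC=(I-P)(U^2\Psi-U\Psi K)$. Hence $\|(I-\Pi)C\|\le\delta$ and $\|(I-\Pi)DC\|\le2\delta$.

If $\sigma<1/20$, then the direction (6) satisfies $\|Z-\Pi Z\|_F\le3\delta$. The Hermitian form $L$ has norm at most $4$, so Lemma 4(c) gives

$$-\tfrac94\epsilon\le L(\Pi Z)\le-\tfrac15+36\delta .$$

Thus $\delta+\epsilon^{2/3}\ge1/c$, and the claim follows from $\bar F\le1$.

Let $\sigma\ge1/20$, and put $e=\|C-\Pi C\|_F\le\sqrt m\,\delta$. Split $C$ into $\Pi C$ and $C-\Pi C$ in the definition of $s$. Using Lemma 4(a), we get $s\le2\epsilon\sqrt F+2e\sqrt s$, and hence $s\le4\epsilon\sqrt F+4e^2$. If $s>\Phi/3200$, it follows that $\Phi\le c(\epsilon\sqrt F+e^2)$.

Otherwise $L(C)\le-\Phi/1600$. For $X=C$, the first norm in (3) is then at most $\sqrt{2\Phi}$, and the other two equal $\sqrt\Phi$. Passing to $X=\Pi C$ changes these norms by at most $2e$, $e$ and $e$. Therefore

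$$-\epsilon F\le L(\Pi C)\le-\Phi/1600+10e\sqrt\Phi+4e^2,$$

so $\Phi\le c(\epsilon F+e^2)$. In both cases $\bar F^2\le c(\epsilon\sqrt{\bar F}+\delta^2)$, which proves the claim.

(2) Let $\Psi$ be the limit of a subsequence, and let $X$ be a direction at $\Psi$. Then $X_n=(\Pi_n-\Psi_n\Psi_n^*)X$ is a direction at $\Psi_n$ with range in $\mathcal S_n$, and $X_n\to X$ along the subsequence. Testing stationarity against $X_n$ and passing to the limit gives $\langle G,X\rangle=0$ and $L(X)\ge0$. By Theorem 1, $F(\Psi)=0$. This holds for every limit point, so $F(\Psi_n)\to0$. ∎

**Remark 1.** The parameter $\epsilon$ also absorbs sampling error. For a fixed finite-dimensional $\mathcal S$, the loss and its derivatives depend continuously on the joint Gram matrix of the hidden units and their one-step shifts. Suppose the empirical Gram matrix converges as the number of samples $N$ grows. By compactness of the Grassmann manifold of $\mathcal S$, all subspaces that locally minimize the empirical whitened loss are then $\epsilon_N$-stationary in $\mathcal S$, with $\epsilon_N\to0$.

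## IV. Distributed Koopman Learning

Let the state be divided among $q$ nodes as $x=(x^1,\dots,x^q)$. The distributed method of [8] stacks local dictionaries and lets the matrix $\mathcal K$ couple them. We consider its simplest case. We center the observables to exclude the trivial constant eigenfunction.

**Assumption 3.** The blocks $x^i$ are independent under $\mu$. The dictionary has the form $\psi(x)=(\psi_1(x^1),\dots,\psi_q(x^q))$, where each $\psi_i$ is a complex function with mean zero and unit variance.

Such a dictionary is automatically whitened. Each node may use any function of its own state, so the following obstruction does not come from limited network capacity.

**Theorem 5.** *It is NP-hard to decide whether the minimum of $F$ over the dictionaries of Assumption 3 is $0$ or at least $1$. This holds even when $\mu$ is uniform on $\{\pm1\}^d$ and $f$ permutes the coordinates, so that Assumptions 1 and 2 both hold.*

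*Proof.* It is NP-complete to decide whether the edges of a graph can be partitioned into triangles [20]. We may assume that every edge lies in a triangle, since otherwise the answer is no.

Create one node $i$ for each edge. Node $i$ holds one sign $x_{i,\tau}$ for each triangle $\tau$ containing that edge. Let $\pi_\tau$ permute the three edges of $\tau$ cyclically, and define

$$f(x)_{i,\tau}=x_{\pi_\tau(i),\tau}.$$

Every admissible local observable has an expansion

$$\psi_i=\sum_{S\ne\emptyset}a_{i,S}\prod_{\tau\in S}x_{i,\tau},\qquad\sum_S|a_{i,S}|^2=1,$$

over sets $S$ of triangles containing $i$. Put $p_{i,\tau}=|a_{i,\{\tau\}}|^2$.

Two distinct triangles share at most one edge. So, for fixed $i$, the nodes $\pi_\tau(i)$ are distinct. Under $U$, a monomial with $|S|\ge2$ therefore becomes a monomial involving several nodes, and it is orthogonal to every $\psi_j$. It follows that $|K_{ji}|^2=p_{i,\tau}p_{j,\tau}$ if $j=\pi_\tau(i)$, and that $K_{ji}=0$ if there is no such $\tau$. Since $U$ is unitary,

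$$F=q-\|K\|_F^2=q-\sum_i\sum_{\tau\ni i}p_{i,\tau}\,p_{\pi_\tau(i),\tau}.$$

This expression is affine and nonincreasing in each vector $p_i$, where $p_i\ge0$ and $\sum_\tau p_{i,\tau}\le1$. Optimizing one node at a time, we see that a minimum is attained with $\psi_i=x_{i,\tau(i)}$ for some choice of triangles $\tau(i)$.

For such a choice, $F$ counts the nodes $i$ whose successor $\pi_{\tau(i)}(i)$ has chosen a different triangle. It is therefore a nonnegative integer. It is zero exactly when each chosen triangle is chosen by all three of its edges. Such a choice exists exactly when the edges can be partitioned into triangles. ∎

**Remark 2.** On these systems the difficulty comes from stacking. The span of the $d$ signs is invariant under $U$ and $U^*$. Started in this span with $m=q$, Algorithm 1 with the direction (6) works only with matrices of size at most $d\times d$. By Theorem 2, it reaches $F<1$ in $O(q)$ iterations. Every observable it produces is a *sum* of node-local functions.

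## V. Examples

Three analytical examples mark the limits of Theorem 1.

**Example 1 (The exponent $1/m$ is optimal).** Let $f(k)=k-1$ on $\mathbb Z$, and let $e_k$ be the normalized indicator of $k$. Then $Ue_k=w_ke_{k+1}$, where $w_k^2=\mu(k+1)/\mu(k)$. For $0<\gamma\le1/8$, choose the following weights.

| $k$ | $k\le-m$ | $-m<k<0$ | $0$ | $0<k<m$ | $m$ | $k>m$ |
|---|---|---|---|---|---|---|
| $w_k$ | $2$ | $\gamma$ | $\gamma^{2m}$ | $1/4$ | $\gamma$ | $1/2$ |

They determine a probability measure $\mu$, and $\rho=2$. Take $\Psi=(e_1,\dots,e_m)$ and identify $V$ with $\mathbb C^m$. Then $C=\gamma e_{m+1}e_m^*$, $F=\gamma^2$, $G=0$, $\|K\|\le1/4$ and $\|B\|=\gamma^{2m}$.

Split a direction as $X=X_++X_-$, with ranges supported on $k>m$ and on $k\le0$. Then $L(X)=L(X_+)+L(X_-)$. Since $\|DX_+\|_F=\frac12\|X_+\|_F$,

$$L(X_+)\ge\big(\tfrac1{16}-2\gamma^2\big)\|X_+\|_F^2\ge\tfrac1{32}\|X_+\|_F^2. \tag{12}$$

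For the other part, $C^*X_-=0$ and $\|X_-C^*\|_F=\gamma\|X_-e_m\|$. Put $y_j=e_{-j}^*Xe_{m-j}$ for $0\le j<m$. The last column of $DX_--X_-K$ has squared norm at least $\gamma^2(\|X_-e_m\|^2-|y_0|^2)$. For $1\le j<m$, column $m-j$ contains the entry $r_j=\gamma y_j-y_{j-1}/4$. Hence

$$L(X_-)\ge\sum_j|r_j|^2-\gamma^2|y_0|^2,\qquad y_0=(4\gamma)^{m-1}y_{m-1}-4\sum_j(4\gamma)^{j-1}r_j .$$

By the Cauchy–Schwarz inequality,

$$\gamma^2|y_0|^2\le\tfrac18(4\gamma)^{2m}\|X\|_F^2+\sum_j|r_j|^2 .$$

Also $|Q(X)-L(X)|\le2\gamma^{2m+1}\|X\|_F^2$. So both $L$ and $Q$ are at least $-\epsilon\|X\|_F^2$, where $\epsilon=(4\gamma)^{2m}$. The dictionary is thus $\epsilon$-stationary, while $\|C\|^2=\epsilon^{1/m}/16$. The bound on $\|C\|^2$ in (10) is therefore attained up to an absolute constant.

**Example 2 (Spurious minima when both assumptions fail).** Let $f(k)=\max(k-1,0)$ on $\{0,1,2,\dots\}$. Use the same weights for $k\ge0$ and the same $\Psi$. Now $De_0=e_0$, so $\|DX\|_F\ge\frac12\|X\|_F$ for every direction. Thus (12) holds for every $X$, and

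$$G=0,\qquad Q(X)\ge\big(\tfrac1{32}-2\gamma^{2m+1}\big)\|X\|_F^2 .$$

For every $m$, the subspace $V$ is a strict local minimum with $F=\gamma^2$. Yet the infimum of $F$ is zero. To see this, let the $\psi_j$ be normalized sums of $n$ consecutive vectors $e_k$, over disjoint ranges beyond $m$. Then $\|U\psi_j-\frac12\psi_j\|^2=1/(2n)$.

**Example 3 (Spurious minima for real dictionaries).** Let $f$ be a cycle of length three, with $\mu$ uniform and $m=1$. A real unit observable with mean $a$ has $K=(3a^2-1)/2$ and $F=1-K^2$. Among real observables, those with $a=0$ are local minima with loss $3/4$. The constant observable has loss zero.

## VI. Conclusion

With complex outputs and whitening, Koopman dictionary learning has no spurious local minima for injective or measure-preserving dynamics. Alternating optimization with an escape step drives the loss to zero at rates independent of the state dimension. Requiring each observable to belong to a single node makes the problem NP-hard.

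The rates count iterations on the population loss in function space. For finite networks we have bounded the loss at stationary points, but not the training time. The results also do not determine which nearly invariant subspace is found, or whether the state can be recovered from it. Extending them to losses with a reconstruction term is a natural next problem.
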